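# SRKDE: Self-Reweighted Kernel Density Estimator and the Minimax Rate of Proper Sliding Window Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sliding window density estimator turns each batch of a data stream into a probability density and averages the results. The average needs no normalization, but with the usual nonnegative kernels its worst-case mean integrated squared error (MISE) on $N$ points is of order $N^{-4/5}$, however smooth the target is. We determine how much of this loss is unavoidable when each batch of $n$ points may be turned into a density by an arbitrary rule. For periodic densities that are bounded away from zero and have Hölder smoothness $\beta>2$, the minimax MISE of such averages is of order

$$N^{-\frac{2\beta}{2\beta+1}}+N^{-\frac{4\beta+4}{4\beta+7}}\,n^{-\frac{2\beta-4}{4\beta+7}}+e^{-\Theta(n)}N^{-\frac45}.$$

The exponent $4/5$ therefore cannot be improved until $n$ is of order $\log N$. A new exponent then takes over, and the classical rate is attainable exactly when $n\gtrsim N^{1/(2\beta+1)}$. We also prove matching bounds for drifting densities. The optimal estimator uses an ordinary kernel and nonnegative weights on the data points.

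## 1 Introduction

This paper studies how accurately a density can be tracked by averaging proper density estimates of small batches. The motivation is the temporal adaptive kernel density estimator (TAKDE) of Wang, Ding and Shahrampour [1]. There, each batch is smoothed with a nonnegative kernel and its own bandwidth, and the results are mixed with nonnegative weights. The output is automatically a density, so it avoids the numerical normalization that slows down competing real-time methods. The error bound in [1] contains a squared bias of order $\sigma^4$ for bandwidth $\sigma$. For densities with more than two derivatives, it is natural to ask whether this term is caused by the kernel estimator or by the averaging of proper densities itself.

Existing theory for sliding windows does not answer this question. [1] optimizes an asymptotic MISE bound over weights and bandwidths, and [2] computes the exact MISE for Gaussian streams. Both keep the ordinary kernel estimator within each batch. [3] finds the minimax rate under drift over all estimators. The standard way to attain that rate beyond two derivatives is a higher-order kernel, which takes negative values.

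For a single sample, the rate $N^{-4/5}$ of nonnegative kernels goes back to [4], and it reflects the saturation of positive linear operators [5]. Nonlinear methods overcome it. [6] gives up the unit integral, [7] varies the bandwidth with a pilot estimate, and [8] projects a signed estimate onto the densities. [9] and [10] reweight the data points, and [11] moves them. All of these apply a nonlinear operation to the pooled sample, in the regime where each kernel covers many points. Within one small batch, most kernels cover only their own center.

Another line of work studies averages of estimators computed on disjoint subsamples, such as kernel ridge regression [12] and isotonic estimators [13]. These works analyze particular local estimators. To the best of our knowledge, the optimal rate over all proper local density estimates has not been determined.

In this paper, we determine that rate for every batch size, with or without drift, up to constant factors and the constant in one exponential. The upper bound is attained by the self-reweighted kernel density estimator (SRKDE), in which each batch computes weights for its own points. The lower bound holds for every sum of nonnegative functions of single batches. For four derivatives and no drift, the optimal MISE is $N^{-4/5}$ for bounded batches, about $N^{-20/23}$ for batches of size $C\log N$, and $N^{-8/9}$ only when the batch size reaches $N^{1/9}$.

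Section 2 gives the assumptions and the problems. Section 3 constructs SRKDE and bounds its error. Section 4 proves the lower bound and compares the resulting rates. Section 5 discusses limitations.

## 2 Preliminaries

### 2.1 Kernel Density Estimation on the Circle

To avoid boundary effects we work on $\mathbb T=\mathbb R/\mathbb Z$. We write $R(f)=\|f\|^2=\int f^2$ and use $*$ for convolution. Fix $\beta>2$ and let $r=\lceil\beta\rceil-1$.

**Assumption 1.** *The kernel $K$ is a bounded symmetric probability density on $\mathbb R$, nonincreasing on $[0,\infty)$, with $\int|u|^\beta K(u)\,du<\infty$.*

The Gaussian kernel is an example. Put $K_\sigma(x)=\sum_{k\in\mathbb Z}\sigma^{-1}K((x+k)/\sigma)$. Monotonicity gives $R(K_\sigma)\le\|K_\sigma\|_\infty\le C/\sigma$ for $\sigma\le1$. The ordinary estimator from $n$ points is

$$\hat p(x;\sigma)=\frac1n\sum_{i=1}^nK_\sigma(x-x_i).\tag{1}$$

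Its integrated variance is at most $C/(n\sigma)$, and its bias is $O(\sigma^2)$ when $p''$ is bounded.

### 2.2 Problem Formulation

At times $j=1,\dots,t$ we receive independent batches $\mathbf x^{(j)}$, each consisting of $n$ independent draws from $p_j$. The target is $p_t$.

Fix $L>0$ and $\kappa\in(0,1)$. Let $\mathcal F$ be the set of densities $p\ge\kappa$ on $\mathbb T$ with

$$|p^{(r)}(x)-p^{(r)}(y)|\le L|x-y|^{\beta-r}.$$

Each derivative of a periodic function has a zero. Hence $|p^{(k)}|\le L$ for $1\le k\le r$, and $p\le B:=1+L$.

**Assumption 2.** *For some $\Delta\ge0$ and all $j\le t$, we have $p_j\in\mathcal F$ and $\|p_j-p_t\|\le\Delta(t-j)$.*

Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $\beta,L,\kappa$ and $K$.

A *proper sliding window estimator* has the form

$$\hat h_t(x)=\sum_{j\le t}\alpha_j\,g_j(x;\mathbf x^{(j)}),\qquad\alpha_j\ge0,\quad\sum_j\alpha_j=1,\tag{2}$$

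where the $\alpha_j$ are deterministic and $g_j(\cdot\,;\mathbf x)$ is a probability density for every $\mathbf x$. The measurable rules $g_j$ are otherwise arbitrary. The estimator analyzed in [1, Theorem 1] is the case where each $g_j$ is (1). Define

$$\mathcal R=\inf_{\hat h_t}\ \sup_{p_1,\dots,p_t}MISE(\hat h_t,p_t),\qquad MISE(\hat h_t,p_t)=\mathbb E\|\hat h_t-p_t\|^2,$$

where the infimum is over (2) and the supremum is over Assumption 2.

**Problem 1.** *How small can the bias of a proper density computed from one batch be, if its variance is of the same order as that of (1)?*

**Problem 2.** *What is $\mathcal R$, and how large must the batches be for the form (2) to cost nothing?*

**Problem 3.** *Can the same gain be obtained by selecting each batch's bandwidth from its data?*

The answers involve the rates

$$\rho_\gamma(n,N)=N^{-\frac{2\beta}{2\beta+1}}+N^{-\frac{4\beta+4}{4\beta+7}}n^{-\frac{2\beta-4}{4\beta+7}}+e^{-\gamma n}N^{-\frac45},\tag{3}$$

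$$\Psi_\gamma=\min_{1\le T\le t}\big\{\rho_\gamma(n,nT)+\Delta^2(T-1)^2\big\}.\tag{4}$$

## 3 Algorithm Design

In this section we address Problem 1. We first identify the correction that the weights must produce on average. We then estimate it by a statistic small enough to keep all weights nonnegative.

### 3.1 Bias Correction

Let $\mu_k=\int u^kK(u)\,du$, and define $\nu_0=1,\nu_1=0,\nu_2,\dots,\nu_r$ by

$$\Big(\sum_{k\le r}\nu_kz^k\Big)\Big(\sum_{k\le r}\frac{\mu_kz^k}{k!}\Big)=1+O(z^{r+1}).$$

For $p\in\mathcal F$ put $D=\sum_{k=2}^r\nu_k\sigma^kp^{(k)}$. Taylor's formula gives $K_\sigma*p^{(k)}=\sum_{i\le r-k}\mu_i\sigma^ip^{(k+i)}/i!+O(\sigma^{\beta-k})$. Therefore

$$\|K_\sigma*(p+D)-p\|_\infty\le C\sigma^\beta,\qquad\int D=0.\tag{5}$$

This correction is familiar from approximation by mixtures [14]. It suggests giving a point at $y$ the expected relative weight $1+D(y)/p(y)$, in the spirit of [9], [10].

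We split $D$ into scales. Fix a smooth function $W$ supported in $[-1/4,1/4]$, with integral one and vanishing moments of orders $1,\dots,r$. For integers $s\ge0$, the functions $W_s(u)=2^sW(2^su)$ satisfy

$$\|W_s*p^{(k)}-p^{(k)}\|_\infty\le C2^{-s(\beta-k)},\qquad0\le k\le r.\tag{6}$$

With $W_{-1}=0$, put

$$a_s=\sum_{k=2}^r\nu_k\sigma^k(W_s-W_{s-1})^{(k)}.$$

This function is supported in the arc $I_s$ of length $2^{-s}$ centered at zero. If $2^J\sigma\le1$ and $0\le s\le J$, then scaling and (6) give

$$\|a_s\|_\infty\le C\sigma^28^s,\qquad\|a_s*p\|_\infty\le C\sigma^22^{-s(\beta-2)},\tag{7}$$

$$\Big\|D-\sum_{s\le J}a_s*p\Big\|_\infty=\|D-W_J*D\|_\infty\le C\sigma^22^{-J(\beta-2)}.\tag{8}$$

### 3.2 Reciprocal Generator

The difficulty is the division by $p(y)$, since a small batch has no accurate pilot estimate. However, only the expectation of the weight needs to be accurate. The next lemma estimates a reciprocal from $\ell$ points with bias exponentially small in $\ell$. It combines power series in independent estimates, as used for Bernoulli factories and nonnegative unbiased estimation [15], [16], with multilevel debiasing [17].

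Let $\varphi_m(z)=m^{-1}\sum_{i=0}^{m-1}(1-z)^i$.

**Lemma 1.** *There is an integer $q=q(\beta,L,\kappa)\ge1$ with the following property. Let $I$ be an arc, and let $m\ge1$ be an integer with $(m-1)|I|\le1/(6B)$. For every integer $\ell\ge0$ there is a statistic $V$ of $\ell$ sample points such that, for all $p\in\mathcal F$,*

$$|V|\le\frac4\kappa\,2^{\frac{3\ell}{2q}},\qquad\bigg|\mathbb E_pV-\frac1{p(0)\,\varphi_m(\int_Ip)}\bigg|\le\frac4\kappa\,2^{-\frac{(\beta-1)\ell}q}.$$

*Proof.* Consider sequences $\xi=(\xi_\ell)_{\ell\ge0}$ of bounded Borel functions $\xi_\ell:\mathbb T^\ell\to\mathbb R$ with finite norm

$$\|\xi\|_*=\sum_{\ell\ge0}\max\Big\{2^{-\frac{3\ell}{2q}}\sup|\xi_\ell|,\ \ 2^{\frac{(\beta-1)\ell}q}\sup_{p\in\mathcal F}|\mathbb E_p\xi_\ell|\Big\}.$$

Multiply two sequences by evaluating them on disjoint points:

$$(\xi\zeta)_\ell(z_1,\dots,z_\ell)=\sum_{i=0}^\ell\xi_i(z_1,\dots,z_i)\,\zeta_{\ell-i}(z_{i+1},\dots,z_\ell).$$

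By independence, $\|\xi\zeta\|_*\le\|\xi\|_*\|\zeta\|_*$. The sequences thus form a Banach algebra with unit $(1,0,0,\dots)$. Call $\sum_\ell\mathbb E_p\xi_\ell$ the *value* of $\xi$ at $p$. The value is linear, multiplicative, and bounded in modulus by the norm.

We claim that, for a suitable $q$, every probability measure $\mu$ on $\mathbb T$ admits a sequence $\eta^\mu$ with value $B-\int p\,d\mu$ and with $\|\eta^\mu\|_*\le B-\kappa/2$.

Put $f_s(z)=\int W_s(y-z)\,\mu(dy)$. Then $|f_s|\le C2^s$, and (6) gives $|\mathbb E_pf_s-\int p\,d\mu|\le C2^{-s\beta}$. Fix $s_0\ge1$, let $m_0=\lceil4^{s_0(\beta+1)}\rceil$, and suppose $q\ge m_0$. Let

$$Y=B-\frac1{m_0}\sum_{i\le m_0}f_{s_0}(z_i),$$

and let $Y'$ be the point of $[0,B-\kappa]$ nearest to $Y$. This interval contains $B-\int p\,d\mu$, so

$$\mathbb E_p|Y-Y'|\le C2^{-s_0\beta}+C2^{s_0}m_0^{-1/2}\le C2^{-s_0\beta},\qquad|Y-Y'|\le C2^{s_0}.$$

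A statistic can be regarded as a function of more points by ignoring the extra ones. Form $\eta^\mu$ by adding $Y'$ at length $m_0$, $Y-Y'$ at length $qs_0$, and $(f_{s-1}-f_s)(z_1)$ at length $qs$ for each $s>s_0$. Its value telescopes to $B-\int p\,d\mu$, and

$$\|\eta^\mu\|_*\le(B-\kappa)2^{(\beta-1)m_0/q}+C\sum_{s\ge s_0}2^{-s/2}.$$

Here $C$ is independent of $s_0$, $q$ and $\mu$. Choosing $s_0$ large, and then $q$ large, proves the claim.

Take $\mu$ to be the point mass at zero. The series $B^{-1}\sum_{k\ge0}(\eta^\mu/B)^k$ has value $1/p(0)$ and norm at most $2/\kappa$.

Next take $\mu$ uniform on $I$. Then $\pi=|I|(B-\eta^\mu)$ has value $\int_Ip$ and norm at most $2B|I|$. Hence

$$\|1-\varphi_m(\pi)\|_*\le(1+2B|I|)^{m-1}-1\le e^{1/3}-1<\tfrac12,$$

and $\varphi_m(\pi)$ has an inverse of norm at most $2$.

The product $\zeta$ of these two reciprocals has the required value and norm at most $4/\kappa$. By the definition of the norm, $V=\sum_{i\le\ell}\zeta_i(z_1,\dots,z_i)$ satisfies both bounds. ∎

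### 3.3 Weight Generator

Algorithm 1 assembles these components. The constant $\delta\in(0,1]$ is fixed in the proof of Theorem 2.

---

**Algorithm 1: Self-Reweighted Kernel Density Estimator (SRKDE)**

**Input:** bandwidth $\sigma\in(0,1]$ and batch weights $\alpha_j$. Put $n'=\min\{n,\lfloor\delta/\sigma\rfloor\}$.

**For each batch $\mathbf x^{(j)}$:**

1. If $n'<4$, let $g_j$ be (1) and skip the remaining steps. Otherwise cut the batch into $\lfloor n/n'\rfloor$ blocks of $n'$ points. Let $m=\lfloor n'/4\rfloor$, and let $J$ be the largest integer with $8^J\le\delta^2n'/\sigma^2$.

2. In each block take four disjoint groups $X,X',Z,Z'$ of $m$ points. For $0\le s\le J$ put
$$m_s=\min\{m,\,1+\lfloor2^s/(6B)\rfloor\},\qquad\ell_s=\min\{m,\,q(J-s)\}.$$

3. Let $U_s(y)=a_s(y-Z_i)/m_s$, where $i$ is the first index in $\{1,\dots,m_s\}$ with $Z_i\in y+I_s$. If there is none, let $U_s(y)=0$.

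4. Let $V_s(y)$ be the statistic of Lemma 1 for $(I_s,m_s,\ell_s)$, applied to $Z'_1-y,\dots,Z'_{\ell_s}-y$. Put $A(y)=2\sum_{s=0}^JU_s(y)V_s(y)$.

5. Let $g_j$ be the average over the blocks of
$$g(x)=\frac1{2m}\sum_{i=1}^m\Big[(1+A(X_i))K_\sigma(x-X_i)+(1-A(X_i))K_\sigma(x-X'_i)\Big].\tag{9}$$

**Output:** $\hat h_t=\sum_j\alpha_jg_j$.

---

The weight added to $X_i$ is taken from $X'_i$, so (9) has integral one. The weights are computed once, when the batch arrives. Afterwards the batch is represented by at most $n$ kernels, as in (1).

### 3.4 Mean Integrated Squared Error Upper Bound

**Theorem 2.** *Let Assumptions 1–2 hold. For a sufficiently small constant $\delta$, SRKDE has the form (2). For all $n$, all $\sigma\in(0,1]$ and all batch weights,*

$$MISE(\hat h_t,p_t)\le\frac C{n\sigma}\sum_j\alpha_j^2+2\sum_j\alpha_jR(p_j-p_t)+C\sigma^4\Big[\sigma^{\beta-2}+\Big(\frac{\sigma^2}n\Big)^{\frac{\beta-2}3}+e^{-c_0n}\Big]^2,\tag{10}$$

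*where $c_0>0$ is a constant.*

*Proof.* First suppose $n'\ge4$, and consider one block drawn from $p\in\mathcal F$. Since $n'\sigma\le\delta$, the definition of $J$ gives

$$n'<2^{J+1},\qquad(2^J\sigma)^3\le\delta^2n'\sigma\le1.$$

In particular, (7) and (8) apply.

*Nonnegativity.* We have $1/m_s\le8/n'+6B2^{-s}\le C2^{J-s}/n'$. By (7) and Lemma 1,

$$|U_s|\le\frac{C\sigma^28^s2^{J-s}}{n'}\le C\delta^24^{-(J-s)},\qquad|V_s|\le C2^{3(J-s)/2}.$$

Summing over $s$ gives $|A|\le C\delta^2$, with $C$ independent of $\delta$. Fix $\delta$ so that $|A|\le1$. Then (9) is a density for every sample.

*Bias.* Let $P_s(y)=\int_{y+I_s}p$. Summing over the position of the first point in $y+I_s$,

$$\mathbb EU_s(y)=\frac1{m_s}\sum_{i=1}^{m_s}(1-P_s(y))^{i-1}(a_s*p)(y)=\varphi_{m_s}(P_s(y))\,(a_s*p)(y).$$

The class $\mathcal F$ is translation invariant, so Lemma 1 gives

$$\Big|\mathbb EV_s(y)-\frac1{p(y)\varphi_{m_s}(P_s(y))}\Big|\le C\big(2^{-(\beta-1)(J-s)}+2^{-m/q}\big).$$

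The statistics $U_s$ and $V_s$ are independent, and $0<\varphi_{m_s}\le1$ on $[0,1]$. Write $\bar A(y)=\mathbb EA(y)$. By (7) and (8),

$$\begin{aligned}\big\|\tfrac12p\bar A-D\big\|_\infty&\le C\sigma^22^{-J(\beta-2)}+C\sigma^2\sum_{s\le J}2^{-s(\beta-2)}\big(2^{-(\beta-1)(J-s)}+2^{-m/q}\big)\\&\le C\sigma^2\big(2^{-J(\beta-2)}+2^{-m/q}\big).\end{aligned}$$

Independence of the four groups gives

$$\mathbb Eg=K_\sigma*\big(p+\tfrac12p\bar A\big)-\Big(\tfrac12\int p\bar A\Big)K_\sigma*p.$$

Now use (5), together with $\sigma\le2^{-J}\le C(\sigma^2/n')^{1/3}$ and $m\ge n'/8$. With $c_0=(\log2)/(8q)$, we obtain

$$\|\mathbb Eg-p\|_\infty\le C\sigma^2\big[(\sigma^2/n')^{(\beta-2)/3}+e^{-c_0n'}\big].\tag{11}$$

If $n'<n$, then $n'\ge\delta/(2\sigma)$, and the bracket in (11) is at most $C\sigma^{\beta-2}$. So whether $n'<n$ or $n'=n$, the bias of $g_j$ is at most $C\sigma^2$ times the bracket in (10).

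*Variance.* The function $g$ lies between zero and twice the ordinary estimator based on $X$ and $X'$. Hence

$$\mathbb E\|g\|^2\le4B^2+\frac C{m\sigma}\le\frac C{n'\sigma}.$$

Averaging the independent blocks, $g_j$ has integrated variance at most $C/(n\sigma)$.

If $n'<4$, then $n<4$ or $\sigma>\delta/4$. The bracket in (10) is then bounded below, so (1) satisfies the same bias and variance bounds.

Finally, the batches are independent, and

$$\mathbb E\hat h_t-p_t=\sum_j\alpha_j(\mathbb Eg_j-p_j)+\sum_j\alpha_j(p_j-p_t).$$

The bias-variance decomposition and Jensen's inequality give (10). ∎

The three terms of (10) are the variance, the drift and the smoothing bias, as in [1, Theorem 1]. The bracket is the gain from reweighting.

### 3.5 Bandwidth and Window Selector

**Corollary 3.** *With $\gamma_1=2c_0/5$, SRKDE with a suitable bandwidth and uniform weights on a suitable window has $MISE(\hat h_t,p_t)\le C\Psi_{\gamma_1}$.*

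*Proof.* Let $T$ attain (4), put $N=nT$, and give weight $1/T$ to each of the last $T$ batches. The drift term in (10) is at most $2\Delta^2(T-1)^2$. Let $\sigma$ be the smallest of

$$\sigma_1=N^{-\frac1{2\beta+1}},\qquad\sigma_2=\big(n^{2\beta-4}N^{-3}\big)^{\frac1{4\beta+7}},\qquad\sigma_3=\big(e^{2c_0n}/N\big)^{\frac15}.$$

Each of the three squared bias contributions increases with $\sigma$, and the $i$-th equals $1/(N\sigma_i)$ at $\sigma_i$. The first and third terms of (10) are therefore at most $C\sum_i1/(N\sigma_i)=C\rho_{\gamma_1}(n,N)$. ∎

## 4 Optimality

We now compare SRKDE with every estimator of the form (2), which settles Problem 2. We then turn to Problem 3.

### 4.1 Mean Integrated Squared Error Lower Bound

**Theorem 4.** *There are constants $c,\gamma_2>0$ such that every estimator $\hat h_t(x)=\sum_{j\le t}f_j(x;\mathbf x^{(j)})$ with $f_j\ge0$ has worst-case MISE at least $c\Psi_{\gamma_2}$ under Assumption 2. Consequently, for all $n$, $t$ and $\Delta$,*

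$$c\,\Psi_{\gamma_2}\le\mathcal R\le C\,\Psi_{\gamma_1}.$$

*Proof.* The upper bound is Corollary 3. For the lower bound, suppose the worst-case MISE is at most $\epsilon^2$, where $\epsilon>0$. Since $\Psi_\gamma\le3$, we may assume that $\epsilon$ is below a small constant. Put

$$T=\min\{t,\,1+\lfloor\epsilon/\Delta\rfloor\},\qquad N=nT,$$

with $T=t$ if $\Delta=0$. Then $\Delta(T-1)\le\epsilon$, so it suffices to bound each term of (3) by $C\epsilon^2$.

If $T<t$, then $\Delta T>\epsilon$. Thus, for any integer $k\ge1$, Assumption 2 allows the stream whose last $\min\{t,kT\}$ densities equal $p$ and whose earlier densities equal $p'$, whenever $p,p'\in\mathcal F$ and $\|p-p'\|\le k\epsilon$.

Fix a smooth function $\phi$ with compact support in $(0,1)$, with $\int\phi=0$ and $\int\phi^2=1$. Choose $c_1\in(0,1)$ so that $\mathcal F$ contains both

$$1+a\cos2\pi mx\qquad\text{and}\qquad1+a\sum_{i=0}^{m-1}\omega_i\phi(mx-i)\tag{12}$$

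for all integers $m\ge1$, all $|a|\le c_1m^{-\beta}$ and all signs $\omega_i$.

**Step 1: The classical term.** We use Assouad's argument [18]. Give the last $\min\{t,3T\}$ batches the second density in (12), with $a=3\epsilon$, $m=\lfloor(c_1/a)^{1/\beta}\rfloor$ and independent uniform signs. Let the earlier batches be uniform.

Changing one sign changes the law of the data by at most $108N\epsilon^2/(\kappa m)$ in Kullback–Leibler divergence. Suppose this is at most $1/2$. By Pinsker's inequality, the sign of $\int\hat h_t(x)\phi(mx-i)\,dx$ then differs from $\omega_i$ with probability at least $1/4$. Each such error costs at least $a^2/m$, so the average MISE is at least $9\epsilon^2/4$. This is a contradiction, and therefore

$$N\epsilon^{2+1/\beta}\ge c.\tag{13}$$

This bounds the first term of (3).

**Step 2: Reduction by symmetry.** Replace $f_j(x;\mathbf x)$ by $\int_{\mathbb T}f_j(x+v;\mathbf x+v)\,dv$. By translation invariance and Jensen's inequality, the worst-case MISE does not increase. We may therefore assume

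$$f_j(x;\mathbf x)=\Gamma_j(x_1-x,\dots,x_n-x),\qquad\Gamma_j\ge0.$$

Let $G_k=\sum_{j>t-kT}\Gamma_j$, and let $G_\infty$ be the sum over all batches. Write $\operatorname{Var}$ for variance under Lebesgue measure. The MISE for the uniform stream is $(\int G_\infty-1)^2+\sum_j\operatorname{Var}\Gamma_j$. Together with the Cauchy–Schwarz inequality, this gives

$$0\le G_k\le G_\infty,\qquad\int G_\infty\le2,\qquad\operatorname{Var}G_k\le kT\epsilon^2.\tag{14}$$

Define $\Phi_k[p](x)=\int G_k(u)\prod_{i=1}^np(x+u_i)\,du$. The bias of $\hat h_t$ has norm at most $\epsilon$ for every admissible stream. Apply this to the constant streams and to the two-part stream described above. For $p,p'\in\mathcal F$ with $\|p-p'\|\le k\epsilon$, where $k=\infty$ is allowed, we get

$$\|\Phi_\infty[p]-p\|\le\epsilon,\qquad\|\Phi_k[p]-\Phi_k[p']-(p-p')\|\le2\epsilon.\tag{15}$$

**Step 3: The intermediate term.** Put $b=(\epsilon/n)^{1/(\beta+1)}$ and $\tau=nb$, so that $\epsilon=\tau b^\beta$. We will show that

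$$N\epsilon^2\,b\sqrt\tau\ge c.\tag{16}$$

Since $b\sqrt\tau=(\epsilon^3n^{\beta-2})^{1/(2\beta+2)}$, this bounds the second term of (3).

Let $\tau_0\in(0,1)$ be a small constant. If $\tau\ge\tau_0$, then $b\sqrt\tau=\epsilon^{1/\beta}\tau^{1/2-1/\beta}\ge c\epsilon^{1/\beta}$, and (13) gives (16). So assume $\tau<\tau_0$.

Let $H_k$ be the sum of the $n$ one-dimensional marginals of $G_k$. The centered marginals are orthogonal components of $G_k-\int G_k$, so their variances sum to at most $\operatorname{Var}G_k$. By (14),

$$0\le H_k\le H_\infty,\qquad\int H_k\le2n,\qquad\operatorname{Var}H_k\le kN\epsilon^2.\tag{17}$$

Put $\lambda_k(m)=\int H_k(u)\cos2\pi mu\,du$. Take $p=1+a\cos2\pi mx$ and $p'=1$, where $0<a\le\min\{c_1m^{-\beta},1/n,k\epsilon\}$. In the product defining $\Phi_k[p]$, the terms of degree at least two in $a$ have total modulus at most $e^{na}-1-na\le(na)^2$. Testing (15) against $2\cos2\pi mx$ gives

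$$|\lambda_k(m)-1|\le3\epsilon/a+4n^2a.\tag{18}$$

Let $M=\lceil1/b\rceil\ge2$. Apply (18) with $k=\infty$ and $a=c_1(b/4)^\beta$, and then with $k=12$ and $a=12\epsilon$. Both choices are allowed for $m\le2M$ when $\tau_0$ is small. Since $n^2b^\beta\le\tau^2$, we obtain

$$|\lambda_\infty(m)-1|\le C\tau,\qquad\lambda_{12}(m)\ge\tfrac12,\qquad1\le m\le2M.\tag{19}$$

We next show that positivity forces $H_{12}$ to have a narrow spike. Consider the normalized Fejér kernel

$$F(u)=\Big(\frac{\sin\pi Mu}{M\sin\pi u}\Big)^2=\sum_{|m|<M}\frac{M-|m|}{M^2}\cos2\pi mu,$$

which takes values in $[0,1]$. Both $F$ and $F^2$ have degree below $2M$, nonnegative Fourier coefficients summing to one, and constant coefficient at most $1/M$. The constant coefficient contributes at most $2n/M\le2\tau$ to an integral against $H_\infty$. By (19), both $\int H_\infty F$ and $\int H_\infty F^2$ equal $1+O(\tau)$. Consequently, for a constant $C_1$,

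$$\int H_{12}F(1-F)\le\int H_\infty F(1-F)\le C_1\tau,\qquad\int H_{12}F\ge\tfrac12\Big(1-\frac1M\Big)\ge\tfrac14.$$

By Markov's inequality, the set $\Omega=\{1-F\le8C_1\tau\}$ satisfies $\int_\Omega H_{12}\ge1/8$.

For $|u|\le1/(2M)$, the bound $1-\cos2\pi v\ge8v^2$ on $[-1/2,1/2]$ gives

$$1-F(u)\ge\tfrac43(M^2-1)u^2\ge M^2u^2.$$

Elsewhere on the circle, $F\le(M\sin\frac\pi{2M})^{-2}\le1/2$. Thus $|\Omega|\le Cb\sqrt\tau$ for small $\tau_0$, and

$$\int_\Omega\Big(H_{12}-\int H_{12}\Big)\ge\frac18-C\tau^{3/2}\ge\frac1{16}.$$

The Cauchy–Schwarz inequality gives $\operatorname{Var}H_{12}\ge c/(b\sqrt\tau)$. With (17), this proves (16).

**Step 4: The exponential term.** We extrapolate from $\mathcal F$ to a density that has a zero. Let $p_z=1-z\cos2\pi x$, and put

$$Q_k(z)=\Phi_k[p_z](0)=\int G_k(u)\prod_{i=1}^n(1-z\cos2\pi u_i)\,du.$$

This is a polynomial of degree at most $n$ in $z$. Take $\Lambda=\lceil16/c_1\rceil$, $k=8\Lambda^n$ and $d=k\epsilon$. Suppose first that $d\le c_1/2$.

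As a function of $x$, $\Phi_k[p_z]$ is a trigonometric polynomial of degree at most $n$, and so is $\Phi_\infty[p_z]$. For such polynomials $\|\cdot\|_\infty\le\sqrt{2n+1}\,\|\cdot\|$. Since $2\sqrt{2n+1}\le4^n$, (15) gives, for $|z|\le c_1/2$,

$$|Q_\infty(z)-(1-z)|\le4^n\epsilon,\qquad|Q_k(z-d)-Q_k(z)-d|\le4^n\epsilon.$$

By Chebyshev's extremal inequality, a polynomial $P$ of degree at most $n$ satisfies $|P(1)|\le(4/c_1)^n\max_{|z|\le c_1/2}|P(z)|$. Since $\Lambda^n\epsilon=d/8$, it follows that

$$0\le Q_k(1)\le Q_\infty(1)\le d/8,\qquad Q_k(1-d)\ge7d/8.\tag{20}$$

Write $w_i=1-\cos2\pi u_i$, and let $\Omega'=\{u:\min_iw_i<nd\}$. Then $|\Omega'|\le n^{3/2}\sqrt d$. The $i$-th factor in $Q_k(1-d)$ lies between zero and $\min\{2,w_i+d\}$. Outside $\Omega'$, the product is therefore at most $e\prod_iw_i$. On $\Omega'$, it is at most $(n+1)2^{n-1}d\le4^nd/2$. By (20),

$$\frac{7d}8\le\frac{3d}8+\frac{4^nd}2\int_{\Omega'}G_k,$$

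so $\int_{\Omega'}G_k\ge4^{-n}$. The Cauchy–Schwarz inequality and (14) now give

$$16^{-n}\le n^{3/2}\sqrt{k\epsilon}\,(4+kT\epsilon^2).$$

Hence, for a constant $C_2$,

$$e^{-C_2n}\le\epsilon^{1/2}+T\epsilon^{5/2}.\tag{21}$$

If instead $d>c_1/2$, then (21) holds directly after enlarging $C_2$. One of the two summands in (21) is at least $e^{-C_2n}/2$. Either possibility gives $\epsilon^2\ge c\,e^{-4C_2n}N^{-4/5}$, which completes the proof with $\gamma_2=4C_2$. ∎

**Remark 1.** Step 3 gives an interpretation of the new exponent. The linearization of a proper estimate from $n$ points acts like a kernel that may be negative, but only to a depth of order $n$. To cancel the second moment of a spike of width $\sigma$, the negative part needs a width $b$ with $nb^3\asymp\sigma^2$. The remaining bias is $nb^{\beta+1}\asymp\sigma^2(\sigma^2/n)^{(\beta-2)/3}$, which is the middle term of the bracket in (10) multiplied by $\sigma^2$.

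### 4.2 Comparison of the Rates

**Corollary 5.** *(a) If $\Delta=0$ and $N=nt$, then $\mathcal R$ has the following order.*

| Batch size | Order of $\mathcal R$ |
|---|---|
| $n$ bounded | $N^{-4/5}$ |
| $n=o(\log N)$ | $N^{-4/5-o(1)}$ |
| $C\log N\le n\le N^{1/(2\beta+1)}$ | $N^{-\frac{4\beta+4}{4\beta+7}}\,n^{-\frac{2\beta-4}{4\beta+7}}$ |
| $n\ge N^{1/(2\beta+1)}$ | $N^{-\frac{2\beta}{2\beta+1}}$ |

*(b) If $0<\Delta\le n^{-\beta/(2\beta+1)}$ and $t\ge1/\Delta$, then*

$$\Psi_\gamma\asymp\Big(\frac\Delta n\Big)^{\frac{2\beta}{3\beta+1}}+\Delta^{\frac{4\beta+4}{6\beta+9}}\,n^{-\frac{2\beta}{2\beta+3}}+e^{-\frac{5\gamma n}7}\Big(\frac\Delta n\Big)^{\frac47}.$$

*Proof.* In (a), the minimum in (4) is attained at $T=t$. All three terms of (3) are at most $N^{-4/5}$, and the third gives the first two rows. The ratio of the second term to the first is

$$\big(N^{1/(2\beta+1)}/n\big)^{\frac{2\beta-4}{4\beta+7}},$$

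and the third term is $O(1/N)$ in the last two rows. Theorem 4 now gives the table.

In (b), let $T_i$ be the real value of $T$ at which the $i$-th term of $\rho_\gamma(n,nT)$ equals $\Delta^2T^2$. Put $T_*=\max_iT_i$. The hypotheses give $1\le T_*\le1/\Delta\le t$. Taking $T=\lceil T_*\rceil$ shows $\Psi_\gamma\le4\Delta^2T_*^2$. Conversely, $\rho_\gamma(n,nT)\ge\Delta^2T_*^2/2$ for $T\le2T_*$, while $\Delta^2(T-1)^2\ge\Delta^2T_*^2$ for larger $T$. The three displayed terms are the values $\Delta^2T_i^2$. ∎

For bounded batches, the ordinary kernel window underlying [1] thus already has the optimal order among all estimators (2). This order is $\Delta^{4/7}$ under drift. With $n=\lceil C\log(1/\Delta)\rceil$, SRKDE improves the exponent to $(4\beta+4)/(6\beta+9)$. The first term in (b) is the rate without the restriction (2), and it is attained exactly when $n\gtrsim\Delta^{-1/(3\beta)}$.

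### 4.3 Comparison with Bandwidth Selectors

The next result answers Problem 3 in the negative for every batch size. It covers the normal rule used in [1], as well as cross-validation within each batch.

**Proposition 6.** *Let $K$ be the standard Gaussian kernel, $\Delta=0$ and $N=nt$. Suppose each $g_j$ in (2) is the estimator (1), with a bandwidth $\sigma_j$ that is an arbitrary measurable function of $\mathbf x^{(j)}$. Then the worst-case MISE is at least $cN^{-4/5}$.*

*Proof.* Suppose the worst-case MISE is at most $\epsilon^2$, where we may assume $\epsilon$ is small. Fix $a>0$ so that the densities $p_\pm\propto\exp(\pm a\cos2\pi x)$ belong to $\mathcal F$. Let $Y_j$ be the mean of $\cos2\pi x$ over batch $j$, and put $\theta_j=1-e^{-2\pi^2\sigma_j^2}$.

The bias of the first cosine coefficient gives $|\sum_j\alpha_j\mathbb E_\pm[\theta_jY_j]|\le\epsilon$. The likelihood ratio of batch $j$ under $p_-$ and $p_+$ is $e^{-2anY_j}$. Subtracting the two bounds,

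$$\sum_j\alpha_j\,\mathbb E_+\big[\theta_jY_j(1-e^{-2anY_j})\big]\le2\epsilon.$$

For all real $y$, we have $y(1-e^{-2any})\ge|y|(1-e^{-2a|y|})$. Put $\eta=\kappa^2/96$. There is a constant $c'>0$ with $\Pr_+(|Y_j|\le c')\le\eta$ for all $n$. For large $n$ this follows from $\mathbb E_+Y_j>0$ and the law of large numbers. For the finitely many other $n$, it holds because $Y_j$ has no atoms. Markov's inequality then gives a constant $C_3$ with

$$\sum_j\alpha_j\Pr\nolimits_+(\theta_j>C_3\epsilon)\le2\eta.$$

Fix $1\le m\le(2C_3\epsilon)^{-1/2}$, and let $S_j$ be the mean of $\sin2\pi mx$ over batch $j$. Under $p_+$,

$$\mathbb ES_j=0,\qquad\frac\kappa{2n}\le\mathbb ES_j^2\le\frac1n,\qquad\mathbb ES_j^4\le\frac3{n^2}.$$

We have $\int\hat h_t(x)\sin2\pi mx\,dx=\sum_j\alpha_j(1-\theta_j)^{m^2}S_j$. The multiplier $(1-\theta_j)^{m^2}$ is nonnegative, and it is at least $1/2$ when $\theta_j\le C_3\epsilon$. By the Cauchy–Schwarz inequality, the covariance of this coefficient with $\sum_jS_j$ is at least

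$$\frac12\Big(\frac\kappa{2n}-\frac{\sqrt{6\eta}}n\Big)=\frac\kappa{8n}.$$

Since $\sum_jS_j$ has variance at most $t/n$, the coefficient has variance at least $\kappa^2/(64N)$. Summing over $m$ with Bessel's inequality gives $\epsilon^2\ge c/(N\sqrt\epsilon)$, as required. ∎

## 5 Conclusion

We determined the minimax MISE of sliding window estimators that average proper densities of single batches. Without drift, it has two transitions, at batch sizes of order $\log N$ and $N^{1/(2\beta+1)}$. SRKDE attains the rate using only nonnegative kernels and weights, whereas selecting a Gaussian bandwidth for each batch cannot improve on $N^{-4/5}$.

The results concern rates. The constants $\gamma_1$ and $\gamma_2$ are not matched, so the exact exponent remains open when $n$ is a small multiple of $\log N$. SRKDE uses the parameters of $\mathcal F$ and the drift bound. Its constants are large, and we have not evaluated it numerically. The lower bounds do not cover weights computed by comparing different batches, such as the histogram weights in the implementation of TAKDE. Multivariate densities and densities that may vanish are natural next cases.

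## References

[1] Y. Wang, Y. Ding, and S. Shahrampour, "TAKDE: Temporal adaptive kernel density estimator for real-time dynamic density estimation," arXiv:2203.08317, 2022.

[2] Y. Wang, Y. Ding, and S. Shahrampour, "Tracking dynamic Gaussian density with a theoretically optimal sliding window approach," arXiv:2403.07207, 2024.

[3] A. Mazzetto and E. Upfal, "Nonparametric density estimation under distribution drift," in *Proc. ICML*, 2023.

[4] M. Rosenblatt, "Remarks on some nonparametric estimates of a density function," *Ann. Math. Statist.*, vol. 27, 1956.

[5] P. P. Korovkin, *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[6] G. R. Terrell and D. W. Scott, "On improving convergence rates for nonnegative kernel density estimators," *Ann. Statist.*, vol. 8, 1980.

[7] I. S. Abramson, "On bandwidth variation in kernel estimates: A square root law," *Ann. Statist.*, vol. 10, 1982.

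[8] L. Gajek, "On improving density estimators which are not bona fide functions," *Ann. Statist.*, vol. 14, 1986.

[9] M. C. Jones, O. Linton, and J. P. Nielsen, "A simple bias reduction method for density estimation," *Biometrika*, vol. 82, 1995.

[10] P. Hall and B. A. Turlach, "Reducing bias in curve estimation by use of weights," *Comput. Statist. Data Anal.*, vol. 30, 1999.

[11] P. Hall and M. C. Minnotte, "High order data sharpening for density estimation," *J. R. Stat. Soc. Ser. B*, vol. 64, 2002.

[12] Y. Zhang, J. Duchi, and M. Wainwright, "Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates," *J. Mach. Learn. Res.*, vol. 16, 2015.

[13] M. Banerjee, C. Durot, and B. Sen, "Divide and conquer in nonstandard problems and the super-efficiency phenomenon," *Ann. Statist.*, vol. 47, 2019.

[14] W. Kruijer, J. Rousseau, and A. van der Vaart, "Adaptive Bayesian density estimation with location-scale mixtures," *Electron. J. Stat.*, vol. 4, 2010.

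[15] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

[16] P. E. Jacob and A. H. Thiery, "On nonnegative unbiased estimators," *Ann. Statist.*, vol. 43, 2015.

[17] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
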